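# Lower Bounds for Multiway Merging in the Parallel Comparison Model and on the CRCW PRAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant factor, the expected number of comparisons that a randomized algorithm needs to merge $k$ sorted arrays in $r$ rounds, for every $r$, every $k$ and all array lengths. For fixed $r$ and lengths $n_1\ge\dots\ge n_k$ with sum $n$, it is
$$\Theta\Big(\sum_{i=2}^k\ \min_{1\le s\le r}\,(n\,n_i^s)^{1/(s+1-2^{s-r})}\Big).$$
The lower bound allows error probability $1/3$, and the matching algorithm never errs. For equal lengths, a deterministic algorithm comes within a factor $O(\log k\log n)$. We also prove that a deterministic CRCW PRAM with $n\alpha$ processors, $\alpha\ge2$, needs $\Omega(\log k/\log\log(k\alpha))$ steps to merge $k$ arrays of equal length, however large $n$ is.

## 1 Introduction

A parallel merge sort can save levels by merging many arrays at once. Sajith, Panda and Senko [18] build sorting algorithms for three parallel models on this idea. Their procedure Stratify reduces a $k$-way merge to small sorting problems, at the price of a merging term, a searching term and a prefix summation term. The sorting bounds they state already meet known lower bounds. We therefore ask how far their basic step, the multiway merge, can be improved.

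### 1.1 Models of Parallel Computation

An algorithm in Valiant's Parallel Comparison Model (PCM) [19] proceeds in rounds. In each round it names a set of pairs of keys and learns the order of each pair. Nothing else is charged. A randomized $r$-round algorithm always stops within $r$ rounds, and its *cost* is its expected number of comparisons on a worst-case input. Having $p$ processors means making at most $p$ comparisons per round.

In a step of a PRIORITY CRCW PRAM, each processor reads one cell, changes its state, and may write one cell. The processor of least index wins a write conflict. We place no limit on word size or local computation.

### 1.2 Sorting and Merging

In $k$-way merging, the input is $k\ge2$ sorted arrays $X_1,\dots,X_k$ of distinct keys, with lengths $n_1\ge\dots\ge n_k\ge1$ and total length $n$. The output is their sorted union. When the lengths are equal we write $n=km$.

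#### 1.2.1 On PCM

The cost of $r$ rounds is known in three extreme cases.

- Randomized sorting costs $\Theta(rn^{1+1/r})$ for $r\le\log n$ [2, 3].
- Searching a sorted array for one key costs $\Theta(rn^{1/r})$ in the same range; see [8].
- For fixed $r$, Häggkvist and Hell [13] showed that deterministic merging of two equal arrays takes $\Theta(n^{1+1/(2^r-1)})$ comparisons.

Borodin and Hopcroft [7] proved that $n$ processors need $\Omega(\log\log n)$ rounds to merge two arrays. Geréb-Graus and Krizanc [10] extended this to the average case.

The closest earlier work is that of Azar [4]. He showed that merging $k$ equal arrays with $n\alpha$ processors, $\alpha\ge2$, takes $\Theta(1+\log_\alpha k+\log(1+\log_\alpha n))$ rounds, with or without randomization. A constant factor in the number of rounds corresponds to a polynomial factor in the number of comparisons, so this does not determine the exponent of the $r$-round cost. It also does not treat unequal lengths.

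#### 1.2.2 On PRAM and related models

Sorting in $O(\log n)$ time with $n$ processors is due to Ajtai, Komlós and Szemerédi [1] and to Cole [9]. Greiner [11] treats sorting in parallel external memory. The algorithms of [18] aim at such bounds by another route. We could not verify the induction in Lemmas 4 and 5 of [18]: it applies its hypothesis two levels down the recursion, where the side condition on the input size need not hold. Nothing below depends on those lemmas.

On a CRCW PRAM with $n\alpha$ processors, the parity bound of Beame and Håstad [6] gives $\Omega(\log k/\log\log(n\alpha))$ for $k$-way merging. This bound weakens as the arrays grow longer.

### 1.3 Our Results

For $1\le m\le n$ and $r\ge1$, put
$$G_r(m,n)=\max\Big\{2m,\ \min_{1\le s\le r}(nm^s)^{1/(s+1-2^{s-r})}\Big\},\qquad \beta_r(m,n)=\frac{G_r(m,n)}m,$$
$$F_r(m,n)=G_r(m,n)\Big(1+\frac{\log(n/m)}{\log\beta_r(m,n)}\Big).$$
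We prove the following, with absolute constants throughout.

1. For all $r$ and all lengths, the optimal cost of randomized $r$-round merging is $\Theta\big(\sum_{i\ge2}F_r(n_i,n)\big)$. The lower bound allows error $1/3$ (Theorem 1), and the upper bound has no error (Theorem 2).

2. For equal lengths, a deterministic algorithm meets this bound within a factor $O(\log k\log n)$ (Theorem 3).

3. For equal lengths, let $R(b)=\lfloor\log_2(1+\log_bm)\rfloor+\lceil\log_bk\rceil$. With $n\alpha$ processors, $\alpha\ge2$, merging needs $R(C\alpha)$ rounds, where $C$ is a constant. Conversely, $R(\alpha)+1$ rounds suffice with $O(n\alpha)$ expected comparisons per round (Corollary 1).

4. For equal lengths, a deterministic PRIORITY CRCW PRAM with $n\alpha$ processors, $\alpha\ge2$, needs $\Omega(\log k/\log\log(k\alpha))$ steps (Theorem 4).

By the case $k=2$ of the first result, $F_r(m,n)$ is, up to a constant, the cost of inserting a sorted array of $m$ keys into one of $n$ keys. So a multiway merge costs as much as inserting each array but the longest into a sorted array of length $n$. For $r\ge\log n$ the formula reduces to the entropy bound $\sum_{i\ge2}n_i\log(n/n_i)$.

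As an example, three rounds on arrays of equal length $m$ cost
$$\Theta(n^{4/3})\ \text{ if } m\le n^{1/3},\qquad \Theta(n^{7/5}m^{-1/5})\ \text{ if } n^{1/3}\le m\le n^{3/4},\qquad \Theta(n^{11/7}m^{-3/7})\ \text{ if } m\ge n^{3/4}.$$
In general, for $r\le\log n$, presorted arrays of length up to $n^{1/r}$ save only a constant factor over sorting from scratch (Corollary 2). Thus merging $\sqrt n$ arrays of length $\sqrt n$ in two rounds costs $\Theta(n^{3/2})$, where the bound of [13] gives only $\Omega(n^{4/3})$.

### 1.4 Organization of this paper

Section 2 collects properties of $F_r$. Section 3 describes Procedure Scatter, which generates the hard inputs, and Section 4 derives the PCM lower bound. Section 5 contains the matching algorithms. Section 6 treats the CRCW PRAM, and Section 7 lists open questions.

## 2 Preliminaries

Logarithms are to base 2 unless a base is shown. We drop the arguments of $F$, $G$ and $\beta$ when they are clear. For real $b\ge2$, let
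$$P(b)=\prod_{\ell=1}^r\max\{b,(mb)^{2^{-\ell}}\}=\max_{0\le s\le r}(mb)^{1-2^{s-r}}b^s .$$
The $s$-th term on the right is at least $n$ exactly when $mb\ge(nm^s)^{1/(s+1-2^{s-r})}$. Since $m\le n$, this threshold is no larger for $s=1$ than for $s=0$. Hence *$\beta$ is the least $b\ge2$ with $P(b)\ge n$.*

Let $q=\lfloor\log(1+\log_bm)\rfloor$ and $L=(mb)^{2^{-q}}/b$. Then $1\le L<b$, and $(mb)^{2^{-\ell}}\ge b$ exactly when $\ell\le q$. As $(mb)^{1-2^{-q}}=m/L$,
$$P(b)=\frac mL\,b^{\,r-q}\quad\text{if } r\ge q,\qquad\qquad P(b)\le m\quad\text{if } r\le q. \tag{1}$$

**Lemma 1.** *(a) $\beta$ is nonincreasing in $m$, $\beta\le\max\{2,n\}$, and $G\le F\le(r+1)G$.*

*(b) If $m$ and $n$ change by bounded factors, keeping $m\le n$, then so do $\beta$, $G$ and $F$, uniformly in $r$.*

*Proof.* For (a), $P(b)$ is nondecreasing in $m$, and $b\le P(b)\le mb^r$. For (b), all exponents of $m$ and $n$ in the definition of $G$ lie in $[0,1]$, which settles $G$ and $\beta$. Both $\log\beta\ge1$ and $\log(n/m)$ then change by bounded additive amounts, which settles $F$. ∎

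In the *location problem* $\mathcal L(m,N)$, a nondecreasing array of $m$ integers from $\{0,\dots,N-1\}$ is hidden. A query $(x,v)$ names an entry $x$ and an integer $v$, and is told whether $x<v$. The task is to output the array.

## 3 Procedure Scatter

The adversary of Borodin and Hopcroft [7] cuts two arrays into segments and aligns them along a diagonal that the current round has hardly probed. Scatter is a randomized form of this idea for a single array. It chooses all its alignments in advance, and it leaves every entry with a search problem at the end.

---

**Procedure Scatter**

**Input:** Powers of two $\lambda_0\ge\dots\ge\lambda_{q+1}=1$, and positive integers $e_1,\dots,e_{q+1}$ and $W$.

**Output:** A random increasing array of $\lambda_0$ integers in $[0,W_0)$, where
$$W_{q+1}=W,\qquad W_{\ell-1}=(\lambda_{\ell-1}/\lambda_\ell+e_\ell)\,W_\ell .$$

**Step 1:** For each $\ell$, cut the array into *level-$\ell$ segments* of $\lambda_\ell$ consecutive entries. Give the level-0 segment the *window* $[0,W_0)$.

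**Step 2:** For $\ell=1,\dots,q+1$, do the following independently for each level-$(\ell-1)$ segment. Cut its window into slots of length $W_\ell$, numbered from 0. Draw a uniform *level-$\ell$ shift* $\xi\in\{0,\dots,e_\ell-1\}$. For $u=0,1,\dots$, give its $u$-th level-$\ell$ subsegment the slot $u+\xi$ as a window.

**Step 3:** Each entry now has a window of $W$ integers. Place the entry at an independent uniform *offset* in that window.

---

**Remark:** Unwinding the recurrence gives
$$W_0=\lambda_0W\prod_{\ell=1}^{q+1}\Big(1+\frac{e_\ell\lambda_\ell}{\lambda_{\ell-1}}\Big). \tag{2}$$

**Lemma 2.** *Let $r=q+s$ with $s\ge1$, and let $A\ge1$ be an integer. Run Scatter with $e_\ell=2^{q+1-\ell}A\lambda_\ell$ and*
$$W\ge2\Big(1+\frac A{s-1}\Big)^{s-1},$$
*where the power is read as 1 if $s=1$. Suppose that an $r$-round algorithm outputs the array with probability at least $2/3$, and makes $c_\ell$ expected queries in round $\ell$. Then*
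$$\sum_{\ell=1}^r w_\ell c_\ell\ge\frac{A\lambda_0}6,\qquad\text{where } w_\ell=\min\{1,2^{\ell-q-1}\}.$$

*Proof.* We expose the random choices gradually. At the start, the algorithm's coins are exposed and all entries are *live*. After round $\ell\le q+1$ we expose all level-$\ell$ shifts. Call a query $(x,v)$ of that round a *hit* if $x$ was live and $v$ lies in the window of the level-$\ell$ segment containing $x$. For each hit, we declare all entries of that segment *dead* and expose all random choices made inside it.

If a query on a live entry is not a hit, the window determines its answer. Dead entries are fully exposed. So the exposed data determine all answers so far, and hence the next round's queries. What we expose depends only on data already exposed, so the unexposed choices stay independent and uniform.

If $x$ is live at the start of round $\ell$, the level-$\ell$ shift that moves it is unexposed. At most one of the $e_\ell$ values of this shift makes $(x,v)$ a hit. A hit kills $\lambda_\ell$ entries, and $\lambda_\ell/e_\ell=w_\ell/A$. The expected number of dead entries is therefore at most $\sum_{\ell\le q+1}w_\ell c_\ell/A$.

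Call an entry *heavy* if it is queried more than $A$ times in the last $s-1$ rounds. The expected number of heavy entries is at most $\sum_{\ell>q+1}c_\ell/A$. Thus some entry $x$ is dead or heavy with probability at most $\sum_\ell w_\ell c_\ell/(A\lambda_0)$.

Now fix the coins and all choices except the offset of $x$. If $x$ stays live for one value of its offset, then it does so for all $W$ values, with the same answers in the first $q+1$ rounds. A later round with $g$ queries on $x$ has at most $g+1$ outcomes. By induction on the number of rounds, the number of executions in which $x$ is not heavy is at most
$$\max_{g_1+\dots+g_{s-1}\le A}\ \prod_u(g_u+1)\le\Big(1+\frac A{s-1}\Big)^{s-1}\le\frac W2 .$$
Each execution is correct for at most one offset. So the probability that $x$ is live, not heavy and correctly output is at most $1/2$. Hence $2/3\le1/2+\sum_\ell w_\ell c_\ell/(A\lambda_0)$. ∎

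## 4 A Lower Bound on the Parallel Comparison Model

### 4.1 One array

We must choose the parameters so that the output of Scatter fits into the available range. The number of levels is unbounded, so we cannot afford a constant factor per level in (2). We make the losses decay geometrically.

**Lemma 3.** *Let $1\le m\le n$ and $N\ge\max\{2,n/2\}$. There are a distribution on the instances of $\mathcal L(m,N)$ and weights $w_1,\dots,w_r\in(0,1]$ with the following property. Every $r$-round algorithm that succeeds with probability at least $2/3$, with $c_\ell$ expected queries in round $\ell$, satisfies*
$$\sum_\ell w_\ell c_\ell=\Omega(F_r(m,n)).$$
*The weights depend only on $m$, $n$ and $r$. If $\beta_r(m,n)\ge1000$, their sum is $O(F_r(m,n)/G_r(m,n))$.*

*Proof.* Let $\mu$ be the largest power of two not exceeding $\max\{1,m/16\}$. Set the first $m-\mu$ entries to 0. By Lemma 1 it suffices to prove the claims for the other $\mu$ entries, with $\beta$, $G$ and $F$ evaluated at $(\mu,n)$.

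*Case 1: $\beta<1000$.* Here $F=O(\mu(1+\log(n/\mu)))$. Take all weights equal to 1. Let $W=\lfloor N/\mu\rfloor\ge2$ and $h=\lfloor\log W\rfloor$, so that $h=\Omega(1+\log(n/\mu))$. Make the entries independent and uniform in consecutive windows of length $W$.

With the coins and the other entries fixed, at most $2^{h-1}\le W/2$ executions query a given entry fewer than $h$ times. So each entry is queried at least $h$ times with probability at least $1/6$. The expected number of queries is at least $h\mu/6=\Omega(F)$.

*Case 2: $\beta\ge1000$.* Then $n\ge1000$, $\mu\le n/16$ and $P(\beta)=n$. Take $q$ and $L$ as in Section 2, with $\mu$ for $m$ and $\beta$ for $b$. By (1), $s=r-q\ge1$ and
$$n=\mu\beta^s/L,\qquad 1\le L<\beta. \tag{3}$$
In particular $sG\le F\le2sG$.

Put $\Lambda_\ell=4^{\ell-q}G^{2^{-\ell}}/\beta$ for $0\le\ell\le q$. Then $\Lambda_0\le\mu$ and $\Lambda_q=L$. For $1\le\ell\le q$,
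$$\Lambda_{\ell-1}/\Lambda_\ell\ge\beta/4,\qquad \Lambda_\ell^2/\Lambda_{\ell-1}=4^{\ell-q+1}/\beta .$$
Let $\lambda_0=\mu$ and $\lambda_{q+1}=1$. For $1\le\ell\le q$, let $\lambda_\ell$ be $\Lambda_\ell$ rounded down to a power of two. This sequence is nonincreasing, and $\lambda_\ell\ge\Lambda_\ell/2$ for $0\le\ell\le q$. With $\varepsilon=1/1000$, let
$$A=\lfloor\varepsilon s\beta\rfloor\ge1,\qquad W=2\lceil\beta/100\rceil^{s-1}.$$
For $s\ge2$ we have $1+A/(s-1)\le1+\beta/500\le\beta/100$. So Lemma 2 applies, and gives
$$\sum_\ell w_\ell c_\ell\ge A\mu/6\ge\varepsilon sG/12\ge\varepsilon F/24 .$$
Its weights sum to at most $s+1\le2F/G$.

It remains to check that $W_0\le N$. For $\ell\le q$,
$$\frac{e_\ell\lambda_\ell}{\lambda_{\ell-1}}\le2^{q+1-\ell}\,\varepsilon s\beta\cdot\frac{2\Lambda_\ell^2}{\Lambda_{\ell-1}}=2^{\ell-q+4}\varepsilon s,$$
and these terms sum to at most $32\varepsilon s$. The term for $\ell=q+1$ is $A/\lambda_q\le2\varepsilon s\beta/L$. By (2) and (3),
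$$W_0\le W\exp(32\varepsilon s)\,\big(\mu+2\varepsilon s\,n\beta^{1-s}\big).$$
If $s=1$, this is at most $2\exp(0.032)(n/16+0.002n)<n/2$. If $s\ge2$, then $\mu<n\beta^{1-s}$ and $W\le2(\beta/50)^{s-1}$, so
$$W_0\le2\cdot50^{1-s}\exp(34\varepsilon s)\,n<n/2. \qquad∎$$

### 4.2 Many arrays

Pair the arrays as $(X_2,X_3),(X_4,X_5),\dots$. In each pair, call one array with the larger value of $F_r(n_i,n)$ *hard*. If $k$ is even, $X_k$ is hard as well. The hard arrays carry at least half of $\sum_{i\ge2}F_r(n_i,n)$.

The remaining arrays form the *ruler*. Write their total length as $N-1$; it is at least $n_1+n_3+n_5+\dots\ge n/2$. Give the ruler keys the values $\frac12,\frac32,\dots,N-\frac32$ in any fixed way that keeps each array sorted. Draw each hard array $X_i$ independently from the distribution of Lemma 3 for $\mathcal L(n_i,N)$. Break ties by array index and then by position.

Consider an $r$-round merging algorithm with error at most $1/3$, and fix a hard array $X_i$. We obtain an algorithm for $\mathcal L(n_i,N)$ by drawing the other arrays ourselves and simulating the merge.

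- A comparison between $X_i$ and another array costs one query.
- Every other comparison is free.
- The merged order determines $X_i$, since the value of an entry is the number of ruler keys below it.

Let $c^i_\ell$ be the expected number of comparisons in round $\ell$ that involve $X_i$. Lemma 3, with its weights $w^i_\ell$, gives
$$\sum_\ell w^i_\ell c^i_\ell=\Omega(F_r(n_i,n))\qquad\text{for every hard } X_i. \tag{4}$$
The weights are at most 1, and a comparison involves at most two arrays. Summing (4) proves our main lower bound.

**Theorem 1.** *For all $r\ge1$, $k\ge2$ and $n_1\ge\dots\ge n_k\ge1$, every randomized $r$-round PCM algorithm that merges arrays of these lengths with error probability at most $1/3$ has cost $\Omega\big(\sum_{i=2}^kF_r(n_i,n)\big)$.*

## 5 Matching Algorithms on the Parallel Comparison Model

We combine the regularly spaced samples of Valiant [19], called bristles in [18], with random splitters as in Reischuk's sorting algorithm [17]. Each array is located among the longer ones at a pace of its own, while those are still being merged. For this to work, a longer array must never lag behind a shorter one.

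Pad each array with large dummy keys so that its length is a power of two. Then round the total length up to a power of two, and call it $n$. By Lemma 1(b), this affects only constant factors.

### 5.1 Schedules

**Lemma 4.** *For each $1\le m\le n$ there are powers of two $1=t_0(m)\le\dots\le t_r(m)=n$ with the following properties.*

*(a) Each $t_\ell(m)$ is nondecreasing in $m$.*

*(b) Let $\kappa_\ell(m)=\min\{m,t_\ell\}\,t_\ell/t_{\ell-1}$ if $t_{\ell-1}<n$, and $\kappa_\ell(m)=0$ otherwise. Then $\kappa_\ell(m)=O(G_r(m,n))$ and $\sum_\ell\kappa_\ell(m)=O(F_r(m,n))$.*

*Proof.* Let
$$H=G/2^r,\qquad d_\ell=2\max\{b,H^{2^{-\ell}}\},\qquad T_\ell=d_1\cdots d_\ell,$$
where $b$ is the least real number with $b\ge1$ and $T_r\ge n$. The choice $b=\beta$ would give $T_r\ge P(\beta)\ge n$, so $b\le\beta$. Let $t_\ell$ be $\min\{n,T_\ell\}$ rounded down to a power of two.

(a) Let primes refer to some $m'\ge m$. Then $H'\ge H$, and so $b'\le b$. We show that $T'_\ell\ge T_\ell$. This is clear if $b'=b$. Otherwise $b>1$, and by continuity $T_r=n\le T'_r$.

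If $(H')^{2^{-\ell}}\ge b$, then $d'_u\ge d_u$ for all $u\le\ell$, and we are done. If not, then $d'_u\le2b\le d_u$ for all $u>\ell$. Dividing $T'_r\ge T_r$ by these factors gives the claim.

(b) We have $\kappa_\ell\le2\min\{m,T_\ell\}d_\ell$. The indices with $H^{2^{-\ell}}>b$ form an initial interval. On it, $T_\ell d_\ell=2^{\ell+1}H$, and these values sum to at most $4G$.

For every other index $d_\ell=2b$, so $\kappa_\ell\le4bm\le4G$. Those with $T_\ell\le m$ contribute $O(bm)$ in total, since $T_\ell$ at least doubles at each step. At most $2+\log_{2b}(n/m)$ of them have $T_\ell>m$ and $T_{\ell-1}<n$. Since $b/\log(2b)=O(\beta/\log\beta)$, these contribute $O(F)$. ∎

### 5.2 A randomized algorithm for all lengths

For a power of two $t\le n$, cut $X_i$ into *$t$-segments* of $\lambda_i(t)=\max\{1,n_i/t\}$ consecutive keys. The first and last keys of each $t$-segment are *$t$-bristles*.

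---

**Procedure Refine$(\ell)$**, run for $\ell=1,\dots,r$

**Step 1:** Each key draws a fresh uniform label from $\{1,\dots,n\}$. It is a *$t$-splitter* of this round if its label is at most $t$.

**Step 2:** For all $i<j$ in parallel, let $t=t_\ell(n_j)$. Compare each $t$-bristle of either of $X_i,X_j$ with each $t$-splitter of the other, unless their order is already known.

---

Fix $j\ge2$, and write $t_\ell=t_\ell(n_j)$ and $Y=X_1\cup\dots\cup X_{j-1}$. The sets of bristles and of splitters grow with $t$. So Lemma 4(a) yields:

(∗) After round $\ell$, the order of every $t_\ell$-splitter and every $t_\ell$-bristle in $Y\cup X_j$ is known.

When $t_\ell=n$, every key is both a splitter and a bristle, so $Y\cup X_j$ is sorted. Taking $j=k$ and $\ell=r$ shows that the algorithm is always correct.

Call a pair $(x,y)\in X_j\times Y$ *open* after round $\ell$ if no $t_\ell$-splitter in $Y$ lies strictly between the $t_\ell$-segment of $x$ and that of $y$. For $\ell=0$, all pairs are open. By (∗), the order of a pair that is not open is known.

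**Lemma 5.** *The expected number of open pairs after round $\ell$ is at most $5n_jn/t_\ell$.*

*Proof.* This is trivial for $\ell=0$. Let $\ell\ge1$ and $t=t_\ell$, and fix a $t$-segment $J$ of $X_j$. Let $z^-$ and $z^+$ be the nearest $t$-splitters of $Y$ below and above $J$, taken to be $\mp\infty$ if they do not exist. Let $\nu_J$ count the keys of $Y$ between the first and last keys of $J$. In expectation, $[z^-,z^+]$ contains at most $\nu_J+2n/t$ keys of $Y$.

Suppose that $y>z^+$ forms open pairs with $J$. Then the segment of $y$ begins at or below $z^+$. Each $X_i$ has at most one such segment, and hence at most $\lambda_i(t)-1\le n_i/t$ such keys. The same holds below $z^-$.

The expected number of open pairs is thus at most $\sum_J|J|(\nu_J+4n/t)$. If the segments of $X_j$ are single keys, every $\nu_J$ is 0. Otherwise $|J|=n_j/t$ and $\sum_J\nu_J\le n$. ∎

In round $\ell$, every comparison between $X_j$ and $Y$ is made on a pair that was open after round $\ell-1$. These pairs form a disjoint union of products of two $t_{\ell-1}$-segments. In such a segment of $X_i$, $i\le j$, the fraction of $t_\ell$-bristles is at most $2/\lambda_i(t_\ell)\le2/\lambda_j(t_\ell)$. Each key is a $t_\ell$-splitter with probability $t_\ell/n$, independently of earlier rounds. So the expected number of these comparisons is at most
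$$\frac{5n_jn}{t_{\ell-1}}\cdot2\cdot\frac2{\lambda_j(t_\ell)}\cdot\frac{t_\ell}n=20\min\{n_j,t_\ell\}\frac{t_\ell}{t_{\ell-1}} .$$
If $t_{\ell-1}=n$, there are none. In both cases the bound is $20\kappa_\ell(n_j)$. We sum over $j$ and apply Lemma 4(b).

**Theorem 2.** *For all $r\ge1$, $k\ge2$ and $n_1\ge\dots\ge n_k\ge1$, there is a randomized $r$-round PCM merging algorithm that never errs and has cost $O\big(\sum_{i=2}^kF_r(n_i,n)\big)$. Each round makes $O\big(\sum_{i=2}^kG_r(n_i,n)\big)$ comparisons in expectation.*

### 5.3 A deterministic algorithm for equal lengths

Following Pippenger [16], call a graph *$a$-expanding* if every two disjoint sets of $a$ vertices are joined by an edge. The next lemma is a form of his approximate sorting lemma. We include a proof.

**Lemma 6.** *If the order is known along every edge of an $a$-expanding graph on a set $S$ of keys, then only $O(|S|\,a\log(2a))$ pairs in $S$ have unknown order.*

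*Proof.* Induced subgraphs are $a$-expanding. So it suffices to find one key that lies in $O(a\log(2a))$ unknown pairs, delete it, and repeat.

Let $h=\lceil\log a\rceil$. If $|S|\le3a(h+1)$, any key will do. Otherwise let $V_0$ hold the $a$ smallest keys, and let $V_1,\dots,V_h$ be the next blocks of $3a$ keys each. Say that a set $Z$ *reaches* a key that is known to be at least some member of $Z$. If $Z$ reaches $a$ keys of $V_u$, then by expansion it reaches all but fewer than $a$ of the keys beyond $V_u$. For $u<h$ it thus reaches $2a$ keys of $V_{u+1}$, and one half of $Z$ reaches $a$ of these.

Start with $Z=V_0$ and halve $h$ times. This leaves a single key that reaches all but fewer than $a$ of the keys beyond $V_h$. ∎

Let all arrays have length $m$, so that $km\le n<2km$ after padding. In round $\ell$, put
$$t=t_\ell(m),\qquad \lambda=\max\{1,m/t\},\qquad a=n/(t\lambda).$$
Here $a$ is an integer with $1\le a<2k$. Now call two keys from different arrays *open* after round $\ell$ unless the $t$-segment of one is known to precede that of the other. Initially all such pairs are open.

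Consider a random graph on the $t$-bristles with edge probability $\pi=\min\{1,3\ln n/a\}$. It fails to be $a$-expanding with probability at most $n^{2a}\exp(-3a\ln n)\le1/2$. By Markov's inequality, some $a$-expanding graph contains at most a $3\pi$ fraction of the currently open pairs of $t$-bristles. The algorithm finds such a graph, which is free on PCM, and compares along its open edges. The order along its other edges is already known. When $t=n$ the graph is complete, and the merge is finished.

If two segments are still open after this round, then one of two things holds.

- The first key of one lies between the ends of the other. This requires $\lambda>1$ and happens for at most $kn/\lambda$ pairs of segments, which account for at most $kn\lambda\le n^2/t$ pairs of keys.
- Two of their bristles have unknown order. By Lemma 6, this accounts for $O((n/\lambda)\,a\log k)\cdot\lambda^2=O(n^2\log k/t)$ pairs of keys.

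Applying this count to round $\ell-1$, the number of comparisons in round $\ell$ is
$$O\Big(\frac{n^2\log k}{t_{\ell-1}}\cdot\frac1{\lambda^2}\cdot\frac{\log n}a\Big)=O\big(k\,\kappa_\ell(m)\log k\log n\big).$$
Lemma 4(b) bounds the sum over $\ell$.

**Theorem 3.** *For all $r\ge1$, a deterministic $r$-round PCM algorithm merges $k\ge2$ arrays of length $m=n/k$ with $O(kF_r(m,n)\log k\log n)$ comparisons.*

### 5.4 Consequences for equal lengths

We return to the unpadded input, with $n=km$. Recall that $R(b)=\lfloor\log(1+\log_bm)\rfloor+\lceil\log_bk\rceil$.

**Corollary 1.** *There is a constant $C$ such that, for all $\alpha\ge2$, merging $k$ arrays of length $m$ with $n\alpha$ processors and error at most $1/3$ needs at least $R(C\alpha)$ rounds. A randomized algorithm merges them without error in $R(\alpha)+1$ rounds, with $O(n\alpha)$ expected comparisons per round.*

*Proof.* Let $b\ge2$. By (1), $\beta_r(m,n)\le b$ implies $r\ge R(b)$, and $r\ge R(b)+1$ implies $\beta_r(m,n)\le b$. The upper bound follows from Theorem 2, since $kG=n\beta$.

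For the lower bound it suffices to show that $\beta=O(\alpha)$, so assume $\beta\ge1000$. There are $\lfloor k/2\rfloor$ hard arrays, and they share the same weights. Summing (4) over them gives
$$\Omega(kF)\le2n\alpha\sum_\ell w_\ell=O(n\alpha F/G).$$
Hence $n\beta=kG=O(n\alpha)$. ∎

So the rounds needed to merge two arrays and the rounds needed to sort $k$ keys add up, each with coefficient one, at processor advantage $\Theta(\alpha)$. No replacement for Stratify can overlap the two within a single merge.

**Corollary 2.** *If $r\le\log n$ and $m\le n^{1/r}$, randomized $r$-round merging of $k\ge2$ arrays of length $m$ costs $\Theta(rn^{1+1/r})$.*

*Proof.* For $b=n^{1/r}$, every factor of $P(b)$ equals $b$. Hence $\beta=b$ and $r\le F/G\le r+1$. Apply Theorems 1 and 2. ∎

## 6 A Lower Bound on a CRCW PRAM

On a PRAM, Stratify also pays for adding up $k$ ranks. We show that every merging algorithm pays a counting cost of this kind. The proof follows Beame and Håstad [6], except that we do not take a union bound over all cells. We let a few cells fail to simplify, and repair them by fixing more variables. Handling exceptional gates by querying their variables is an idea from the multi-switching lemmas of [14, 15].

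Take $m$ blocks of $k-1$ bits $z_{a,i}$. Let the $a$-th key of $X_i$ be $(a,2z_{a,i},i)$ for $i<k$, and let the $a$-th key of $X_k$ be $(a,1,k)$. Order the keys lexicographically. The position of $(a,1,k)$ in the output determines the number of zeros in block $a$. So if $p=n\alpha$ processors merge in $T$ steps, then in $T+1$ steps they write the parities of all $m$ blocks into fixed cells.

The *canonical decision tree* of an ordered list of terms (conjunctions of literals) queries all free variables of the first term not yet falsified. It stops if that term is satisfied, and repeats otherwise. It therefore finds the first satisfied term. We use Håstad's switching lemma in the following form.

**Lemma 7** ([5, Lemma 1]). *Consider a list of terms, each with at most $w$ literals, over $v$ variables. Apply a uniformly random restriction that leaves exactly $v'\le v/7$ variables free. The canonical decision tree of the restricted list has height at least $h$ with probability at most $(7wv'/v)^h$.*

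Let $D=\lceil\log(k\alpha)\rceil$ and $K=448D$.

**Lemma 8.** *For each $\tau\ge0$ there is a restriction with at least $m(k-1)/K^\tau-4m$ free variables, under which every processor state and every cell content after $\tau$ steps has a decision tree of height at most $D$.*

*Proof.* Initially each cell depends on at most one variable. Suppose that the claim holds for $\tau$, with $v$ free variables. If $v=0$, there is nothing more to prove. Otherwise, the next state of a processor, together with what it writes and where, has a decision tree of height at most $2D$. So at most $p4^D$ cells can be written in the next step.

For each processor, list the paths of its tree as terms. For each cell that can be written, list the paths on which it is written, in order of processor priority, followed by all paths of its old tree. There are at most $2p4^D$ lists, and their terms have at most $2D$ literals. In each list, the first satisfied term determines the new state or content.

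Apply Lemma 7 with $v'=\lfloor v/K\rfloor$, so that $7wv'/v\le1/32$. Call a canonical tree *tall* if its height exceeds $D$. The expected total height of the tall trees is at most
$$2p4^D\sum_{h>D}h\,32^{-h}\le p\,4^{-D}\le m .$$
Fix a restriction for which this total is at most $m$. In each tall tree, set to 0 every variable on the all-zero path. This fixes at most $m$ more variables and makes every tall tree constant. At least $v/K-2m$ variables remain free, which completes the induction. ∎

After $T+1$ steps the parity of each block has a decision tree of height at most $D$. So each block has at most $D$ free variables. Lemma 8 gives $(k-1)/K^{T+1}-4\le D$, and hence $k-1\le K^{T+2}$. Also $T\ge1$.

**Theorem 4.** *Let $\alpha\ge2$. A deterministic PRIORITY CRCW PRAM with $n\alpha$ processors needs $\Omega(\log k/\log\log(k\alpha))$ steps to merge $k\ge2$ arrays of length $n/k$. This holds even for integer keys, with unbounded word size and local computation.*

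**Remark:** For comparison-based algorithms, with one comparison per processor per step, Theorem 4 and Corollary 1 together give
$$\Omega\Big(1+\frac{\log k}{\log\log(k\alpha)}+\log(1+\log_\alpha n)+\log_\alpha k\Big).$$
The three nonconstant terms correspond to the prefix summation, merging and searching terms in Lemma 3 of [18].

For $\alpha\ge k^2$ this bound is attained by known methods. Cross-rank all pairs of arrays [7, 19], and then add the $k$ ranks of each key with $\alpha$ processors. Hagerup's algorithm [12] adds $k$ integers of $b$ bits with $p\ge k$ processors in $O(1+\log k/\log\log p+\log(1+b/\log p))$ steps.

For example, when $\log k=(\log\log n)^2$ and $\alpha=k^2$, the complexity is $\Theta((\log\log n)^2/\log\log\log n)$. The bounds of [4, 6] give only $\Omega(\log\log n)$ there.

## 7 Conclusion

We have determined the randomized cost of multiway merging on PCM, up to a constant factor, for all array lengths and all numbers of rounds. For equal lengths we have also proved a deterministic CRCW PRAM lower bound that does not weaken as the arrays grow.

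Two questions about deterministic PCM algorithms remain. For equal lengths, we do not know how much of the factor $\log k\log n$ in Theorem 3 is necessary. Some loss is unavoidable, because deterministic sorting in a fixed number $r\ge2$ of rounds costs more than randomized sorting [3]. For unequal lengths, we do not know whether Theorem 1 can always be matched within a polylogarithmic factor.

## References

1. M. Ajtai, J. Komlós and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.
2. N. Alon and Y. Azar. The average complexity of deterministic and randomized parallel comparison-sorting algorithms. *SIAM J. Comput.* 17, 1988.
3. N. Alon, Y. Azar and U. Vishkin. Tight complexity bounds for parallel comparison sorting. *FOCS*, 1986.
4. Y. Azar. Parallel comparison merging of many-ordered lists. *Theoret. Comput. Sci.* 83, 275–285, 1991.
5. P. Beame. A switching lemma primer. Technical Report UW-CSE-95-07-01, University of Washington, 1994.
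6. P. Beame and J. Håstad. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM* 36, 1989.
7. A. Borodin and J. E. Hopcroft. Routing, merging, and sorting on parallel models of computation. *J. Comput. System Sci.* 30, 1985.
8. S. Brânzei, D. Paparas and N. J. Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738.
9. R. Cole. Parallel merge sort. *SIAM J. Comput.* 17, 1988.
10. M. Geréb-Graus and D. Krizanc. The average complexity of parallel comparison merging. *SIAM J. Comput.* 21, 1992.
11. G. Greiner. *Sparse Matrix Computations and their I/O Complexity.* Dissertation, Technische Universität München, 2012.
12. T. Hagerup. The parallel complexity of integer prefix summation. *Inform. Process. Lett.* 56, 1995.
13. R. Häggkvist and P. Hell. Sorting and merging in rounds. *SIAM J. Algebraic Discrete Methods* 3, 1982.
14. J. Håstad. On the correlation of parity and small-depth circuits. *SIAM J. Comput.* 43, 2014.
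15. R. Impagliazzo, W. Matthews and R. Paturi. A satisfiability algorithm for AC⁰. *SODA*, 2012.
16. N. Pippenger. Sorting and selecting in rounds. *SIAM J. Comput.* 16, 1987.
17. R. Reischuk. Probabilistic parallel algorithms for sorting and selection. *SIAM J. Comput.* 14, 1985.
18. G. Sajith, M. K. Panda and R. Senko. Sorting in PRAM, Parallel Comparison Model and Parallel External Memory Model. arXiv:2611.04914, 2026.
19. L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.
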